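# THE DISTRIBUTIVE, GRADED LATTICE OF $\mathcal{EL}$ CONCEPT DESCRIPTIONS: A PROOF BY COUNTING ATOMS

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

Kriegel proved that the $\mathcal{EL}$ concept descriptions over any signature, taken modulo equivalence and ordered by subsumption without a TBox, form a distributive, modular, graded, and metric lattice. We give a short, self-contained proof. Each concept description is represented by the finite set of atoms that subsume it. Conjunction then becomes union, the least common subsumer becomes intersection, the rank becomes cardinality, and the distance becomes the size of the symmetric difference.

# 1. INTRODUCTION

The description logic $\mathcal{EL}$ builds concept descriptions from names by conjunction and existential restriction, and subsumption orders them by generality. Generalizing or specializing a concept description in smallest steps requires knowing what these steps are and how many of them separate two given descriptions.

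Kriegel (2019a) answered both questions for subsumption without a TBox: the order is a distributive, modular, graded, and metric lattice. His proof starts from the recursive formula for least common subsumers and checks distributivity conjunct by conjunct. It then imports the boundedness of subsumption from Baader and Morawska (2010), and takes the Jordan-Dedekind chain condition and the rank identity from the theory of modular lattices (Blyth, 2005). A further calculation gives the triangle inequality. The subject is revisited in (Kriegel, 2019b, 2021). We have not been able to consult these two texts in full, so our comparisons refer to (Kriegel, 2019a).

In this document, one observation replaces all these steps: *a concept description is determined by its atomic subsumers, and the sets that arise in this way are exactly the finite, upward closed sets of atoms.* The theorem thereby becomes a list of facts about finite sets. Its only logical ingredient is the standard recursive characterization of subsumption, which the original proof also uses and which we prove below. No result from lattice theory is needed. The whole proof consists of Sections 2.3, 2.4, 3.1, and 4.1 to 4.3. Sections 3.2 and 4.4 show that the same observation also yields the descriptions of upper and lower neighbors and the non-elementary growth of the rank.

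Representing a distributive lattice by sets of irreducible elements is an idea of Birkhoff (1937); see Stanley (2012, Proposition 3.4.3) for the version with finite ideals. These theorems assume distributivity, whereas we construct the representation directly and deduce distributivity from it. That a conjunction lies below an atom only if one of its conjuncts does, and that there are only finitely many subsumers, can be found in Baader and Morawska (2010, Lemma 3.4 and proof of Proposition 3.5). The closest precursor is Lemma 4.5.1.1 of Kriegel (2019a). It identifies certain finite families of concept descriptions over one role name with iterated lattices of ideals, and is used there to estimate ranks after the main theorem has been proved.

# 2. THE DESCRIPTION LOGIC $\mathcal{EL}$

## 2.1. SYNTAX

Fix a signature $\Sigma$, finite or infinite, consisting of concept names $A$ and role names $r$. The set $\mathcal{EL}(\Sigma)$ of *concept descriptions* is generated by

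$$C ::= \top \mid A \mid C \sqcap C \mid \exists r.C .$$

Concept names and existential restrictions are called *atoms*. The *top-level conjuncts* are given by $\mathsf{Conj}(\top) := \emptyset$, by $\mathsf{Conj}(X) := \{X\}$ for atoms $X$, and by $\mathsf{Conj}(C \sqcap D) := \mathsf{Conj}(C) \cup \mathsf{Conj}(D)$. The empty conjunction is $\top$. We write $\#S$ for the cardinality of a set $S$.

## 2.2. SEMANTICS

An *interpretation* $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$ and assigns a subset $A^{\mathcal I}$ to each concept name and a binary relation $r^{\mathcal I}$ to each role name. One sets $\top^{\mathcal I} := \Delta^{\mathcal I}$, $(C \sqcap D)^{\mathcal I} := C^{\mathcal I} \cap D^{\mathcal I}$, and

$$(\exists r.C)^{\mathcal I} := \{\, \delta \mid (\delta,\epsilon) \in r^{\mathcal I} \text{ for some } \epsilon \in C^{\mathcal I} \,\}.$$

*Subsumption* $C \sqsubseteq D$ means that $C^{\mathcal I} \subseteq D^{\mathcal I}$ for all $\mathcal I$. Mutual subsumption is written $C \equiv D$, and strict subsumption $C \sqsubset D$. Both constructors are monotone, and $C \equiv \bigsqcap \mathsf{Conj}(C)$.

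## 2.3. SUBSUMPTION BY AN ATOM

The next lemma is well known (Baader, Küsters, and Molitor, 1999; Baader and Morawska, 2010, Corollary 3.2). We include the usual canonical-model argument, cf. Lutz and Wolter (2010).

**Lemma 2.3.1.**

1. *$C \sqsubseteq A$ if, and only if, $A \in \mathsf{Conj}(C)$.*
2. *$C \sqsubseteq \exists r.D$ if, and only if, there is some $\exists r.E \in \mathsf{Conj}(C)$ with $E \sqsubseteq D$.*

*Approbatio.* The *if* directions are clear. For the converses, let $\mathcal U$ have domain $\mathcal{EL}(\Sigma)$ and put

$$A^{\mathcal U} := \{\, C \mid A \in \mathsf{Conj}(C) \,\}, \qquad r^{\mathcal U} := \{\, (C,E) \mid \exists r.E \in \mathsf{Conj}(C) \,\}.$$

(a) *$C \in C^{\mathcal U}$.* By induction on the size of $C$, it belongs to the extension of each of its top-level conjuncts. For a name this is the definition, and for $\exists r.E$ the witness is $E \in E^{\mathcal U}$.

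(b) *$C \in D^{\mathcal U}$ implies $C \sqsubseteq D$.* We use induction on $D$. The cases $\top$ and $\sqcap$ are trivial. If $D = A$, then $A \in \mathsf{Conj}(C)$. If $D = \exists r.D'$, then there is some $\exists r.E \in \mathsf{Conj}(C)$ with $E \in D'^{\,\mathcal U}$, so $E \sqsubseteq D'$ by induction. In both cases the *if* direction applies.

Now $C \sqsubseteq A$ gives $C \in A^{\mathcal U}$ by (a), that is, $A \in \mathsf{Conj}(C)$. Likewise, $C \sqsubseteq \exists r.D$ gives some $\exists r.E \in \mathsf{Conj}(C)$ with $E \in D^{\mathcal U}$, and $E \sqsubseteq D$ by (b). □

## 2.4. CONCEPT DESCRIPTIONS AS SETS OF ATOMS

From now on, equivalent concept descriptions are identified, also when we count them. The resulting ordered set is denoted by $\boldsymbol{\mathcal{EL}}(\Sigma)$.

**Definitio 2.4.1.** Let $\mathsf{At}(C)$ be the set of all atoms $X$ with $C \sqsubseteq X$. A *filter* is a set $F$ of atoms, possibly empty, such that $\mathsf{At}(X) \subseteq F$ for each $X \in F$. △

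Since both conditions in Lemma 2.3.1 ask for a single top-level conjunct, we can read off

$$\begin{aligned}
\mathsf{At}(\top) &= \emptyset, & \mathsf{At}(C \sqcap D) &= \mathsf{At}(C) \cup \mathsf{At}(D),\\
\mathsf{At}(A) &= \{A\}, & \mathsf{At}(\exists r.C) &= \{\, \exists r.D \mid C \sqsubseteq D \,\}.
\end{aligned} \tag{$*$}$$

**Propositio 2.4.2.** *The mapping $\mathsf{At}$ is a bijection from $\boldsymbol{\mathcal{EL}}(\Sigma)$ onto the set of finite filters, and*

$$C \sqsubseteq D \quad\text{if, and only if,}\quad \mathsf{At}(C) \supseteq \mathsf{At}(D).$$

*Approbatio. Order.* If $C \sqsubseteq D$, then $\mathsf{At}(D) \subseteq \mathsf{At}(C)$ by transitivity. Conversely, this inclusion implies that $C$ is subsumed by every top-level conjunct of $D$, and hence by $D$. In particular, $\mathsf{At}$ is injective and each $\mathsf{At}(C)$ is a filter.

*Finiteness.* We use structural induction and $(*)$. Only the case $\exists r.C$ needs an argument. A subsumer $D$ of $C$ is determined by the subset $\mathsf{At}(D)$ of $\mathsf{At}(C)$, so $\#\mathsf{At}(\exists r.C) \le 2^{\#\mathsf{At}(C)}$.

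*Surjectivity.* For a finite filter $F$, we get $\mathsf{At}(\bigsqcap F) = \bigcup_{X \in F} \mathsf{At}(X) = F$ from $(*)$. □

# 3. THE NEIGHBORHOOD RELATION

We write $C \prec D$ if $C \sqsubset D$ and no concept description lies strictly between them. Then $C$ is a *lower neighbor* of $D$, and $D$ is an *upper neighbor* of $C$.

## 3.1. NEIGHBORS DIFFER IN ONE ATOM

**Lemma 3.1.1.** *$C \prec D$ if, and only if, $\mathsf{At}(C)$ consists of $\mathsf{At}(D)$ and exactly one further atom.*

*Approbatio.* The *if* direction is immediate from Propositio 2.4.2. Conversely, let $C \prec D$ and choose a $\sqsubseteq$-maximal atom $X$ in the finite, non-empty set $\mathsf{At}(C) \setminus \mathsf{At}(D)$. Every atom strictly above $X$ is in $\mathsf{At}(C)$, and hence in $\mathsf{At}(D)$ by maximality. So $\mathsf{At}(D) \cup \{X\}$ is a finite filter. It equals $\mathsf{At}(E)$ for some $E$ with $C \sqsubseteq E \sqsubset D$, which forces $E \equiv C$. □

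## 3.2. UPPER AND LOWER NEIGHBORHOOD

This subsection is not needed for the main theorem. It recovers Propositiones 3.1.2.1 and 3.1.3.1 and Lemma 3.1.2.2 of Kriegel (2019a). For an atom $X$, let $X^\uparrow$ be the concept description that corresponds to the finite filter $\mathsf{At}(X) \setminus \{X\}$. After dropping redundant conjuncts, every concept description is a conjunction of pairwise incomparable atoms.

**Propositio 3.2.1.** *Let $C = X_1 \sqcap \dots \sqcap X_m$ with pairwise incomparable atoms $X_i$.*

1. *$C$ has exactly $m$ upper neighbors, each obtained by replacing one $X_i$ with $X_i^\uparrow$.*
2. *The lower neighbors of $C$ are exactly the conjunctions $C \sqcap X$ where $X$ is an atom with $C \not\sqsubseteq X$ and $C \sqsubseteq X^\uparrow$.*
3. *$A^\uparrow \equiv \top$ and $(\exists r.D)^\uparrow \equiv \bigsqcap \{\, \exists r.E \mid D \prec E \,\}$.*

*Approbatio.* By Lemma 3.1.1, the neighbors of $C$ correspond to the filters obtained from $\mathsf{At}(C)$ by removing or adding one atom.

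1. Removing an atom leaves a filter exactly if that atom is minimal in $\mathsf{At}(C) = \bigcup_j \mathsf{At}(X_j)$, that is, one of the $X_i$. As $X_i \notin \mathsf{At}(X_j)$ for $j \neq i$, what remains is $\mathsf{At}(X_i^\uparrow) \cup \bigcup_{j \ne i} \mathsf{At}(X_j)$.
2. Adding $X \notin \mathsf{At}(C)$ gives a filter exactly if $\mathsf{At}(X^\uparrow) \subseteq \mathsf{At}(C)$. That filter is then $\mathsf{At}(C \sqcap X)$.
3. The first claim is clear from $(*)$. By Lemma 2.3.1, the atoms strictly above $\exists r.D$ are the $\exists r.D'$ with $D \sqsubset D'$. Since $D$ has finitely many subsumers, $D \sqsubset D'$ holds exactly if $D \prec E \sqsubseteq D'$ for some $E$. So these atoms form the set $\bigcup_{D \prec E} \mathsf{At}(\exists r.E)$. □

# 4. THE DISTRIBUTIVE, GRADED LATTICE

A *rank function* is a mapping $|\cdot| \colon \boldsymbol{\mathcal{EL}}(\Sigma) \to \mathbb N$ such that $|\top| = 0$, $C \sqsubset D$ implies $|C| > |D|$, and $C \prec D$ implies $|C| = |D| + 1$. (In Definitio 4.2.1 of Kriegel (2019a), $C$ and $D$ are interchanged in the last equation, evidently by misprint.) The *length* of a chain is its number of steps.

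**Theorema** (Kriegel, 2019a). *For every signature $\Sigma$, the following statements hold.*

1. *$\boldsymbol{\mathcal{EL}}(\Sigma)$ is a distributive and modular lattice with infimum $\sqcap$. Its supremum $\vee$ is the least common subsumer. Moreover, $C \sqcap D \prec C$ if, and only if, $D \prec C \vee D$.*
2. *The lattice is graded: it has a rank function, and*
$$|C| + |D| = |C \sqcap D| + |C \vee D|.$$
*For $C \sqsubseteq D$, the interval $[C,D]$ is finite and each of its maximal chains has length $|C| - |D|$. In particular, $\sqsubset$ is the transitive closure of $\prec$.*
3. *The mapping $\mathsf d(C,D) := |C \sqcap D| - |C \vee D|$ is a metric. It equals the length of a shortest path from $C$ to $D$ in the undirected graph whose edges join neighbors.*

We prove the three statements in turn.

## 4.1. DISTRIBUTIVITY

*Approbatio of Statement 1.* Unions and intersections of two finite filters are finite filters. By Propositio 2.4.2, $\boldsymbol{\mathcal{EL}}(\Sigma)$ is therefore a lattice in which

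$$\mathsf{At}(C \sqcap D) = \mathsf{At}(C) \cup \mathsf{At}(D) \qquad\text{and}\qquad \mathsf{At}(C \vee D) = \mathsf{At}(C) \cap \mathsf{At}(D).$$

The distributive and modular laws are inherited from $\cup$ and $\cap$. By Lemma 3.1.1, both $C \sqcap D \prec C$ and $D \prec C \vee D$ say that $\mathsf{At}(D) \setminus \mathsf{At}(C)$ is a singleton. □

## 4.2. RANK FUNCTIONS

*Approbatio of Statement 2.* Put

$$|C| := \#\mathsf{At}(C).$$

This is a rank function by $(*)$, Propositio 2.4.2, and Lemma 3.1.1. The rank identity is $\#F + \#G = \#(F \cup G) + \#(F \cap G)$.

The interval $[C,D]$ is finite because its members correspond to distinct subsets of $\mathsf{At}(C)$. A maximal chain in it runs from $C$ to $D$, and consecutive members are neighbors. Each step removes exactly one atom, so there are $|C| - |D|$ steps. □

## 4.3. DISTANCE FUNCTIONS

*Approbatio of Statement 3.* By Sections 4.1 and 4.2,

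$$\mathsf d(C,D) = \#\bigl(\mathsf{At}(C) \mathbin{\triangle} \mathsf{At}(D)\bigr),$$

where $\triangle$ denotes symmetric difference. This is symmetric, vanishes exactly if $C \equiv D$, and satisfies the triangle inequality because $F \mathbin\triangle H \subseteq (F \mathbin\triangle G) \cup (G \mathbin\triangle H)$.

Each edge changes one atom, so no path from $C$ to $D$ is shorter than $\mathsf d(C,D)$. Maximal chains from $C$ and from $D$ up to $C \vee D$ combine into a path of length $|C| + |D| - 2\,|C \vee D| = \mathsf d(C,D)$. □

This completes the proof of the theorem.

## 4.4. GROWTH OF THE RANK FUNCTION

**Corollarium 4.4.1.** *The rank $|\exists r.C|$ is the number of subsumers of $C$. In particular,*

$$|C| + 1 \le |\exists r.C| \le 2^{|C|}.$$

*Approbatio.* By $(*)$ and Lemma 2.3.1, $D \mapsto \exists r.D$ is an order isomorphism from the subsumers of $C$ onto $\mathsf{At}(\exists r.C)$. The subsumers correspond to distinct subsets of $\mathsf{At}(C)$, and a maximal chain from $C$ to $\top$ contains $|C| + 1$ of them. □

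This improves the factorial upper bound in Lemma 4.2.6 of Kriegel (2019a).

For distinct concept names $A_1, \dots, A_k$, let $C_{n,k} := \exists r^n.(A_1 \sqcap \dots \sqcap A_k)$, with $n$ nested restrictions. Then $\mathsf{At}(C_{1,k})$ is a Boolean lattice with $2^k$ elements. The rank $|C_{2,k}|$ counts its upward closed subsets and is thus the $k$th Dedekind number. This explains the values $2, 3, 6, 20, 168, 7581$ in Kriegel's Table 4.1.

Let $\exp_0(x) := x$ and $\exp_{n+1}(x) := 2^{\exp_n(x)}$. The antichain argument in the next proof is Kriegel's (2019a, Section 4.5.1), applied to atoms.

**Propositio 4.4.2.** *For all $n$ and $k$, we have $|C_{n,k}| \le \exp_n(k)$. If $k \ge 8$, then $|C_{n,k}| \ge \exp_n(\lfloor k/4 \rfloor)$. If $k \ge 3$, then $|C_{n+4,k}| \ge \exp_n(5)$.*

*Approbatio.* The upper bound follows from $|C_{0,k}| = k$ and Corollarium 4.4.1.

Suppose that $\mathsf{At}(C)$ contains an antichain of size $2\ell$. By $(*)$, the conjunctions of its $\ell$-element subsets are pairwise incomparable subsumers of $C$. So $\mathsf{At}(\exists r.C)$ contains an antichain of size $\binom{2\ell}{\ell}$. For integers $t \ge 2$ we have $\binom{4t}{2t} \ge 2^{2t} \ge 4 \cdot 2^t$. By induction, an antichain of size $4t$ in $\mathsf{At}(C)$ therefore yields one of size $4\exp_n(t)$ in $\mathsf{At}(\exists r^n.C)$.

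For $k \ge 8$, apply this to $C_{0,k}$ with $t = \lfloor k/4 \rfloor$. For $k \ge 3$, the three descriptions $\exists r.(A_i \sqcap A_j)$ with $1 \le i < j \le 3$, together with $\exists r.A_1 \sqcap \exists r.A_2 \sqcap \exists r.A_3$, are pairwise incomparable subsumers of $C_{1,k}$. Hence $\mathsf{At}(C_{2,k})$, $\mathsf{At}(C_{3,k})$, and $\mathsf{At}(C_{4,k})$ contain antichains of sizes $4$, $6$, and $20$, and we apply the above to $C_{4,k}$ with $t = 5$. □

Kriegel's Corollarium 4.5.1.7 states the growth as $|C_{n,k}| \asymp \exp_n(k)$. This should be read as "$n$-fold exponential", since it does not hold up to constant factors. Indeed, an upward closed family of subsets of $\{1,\dots,k\}$ meets each pair $\{S, S \cup \{1\}\}$ with $1 \notin S$ in one of three ways. So $|C_{2,k}| \le 3^{2^{k-1}}$, which is $o(\exp_2(k))$ as $k \to \infty$.

# 5. CONCLUSION

Without a TBox, $\mathcal{EL}$ concept descriptions modulo equivalence are the finite filters of atoms, ordered by reverse inclusion. Distributivity, modularity, gradedness, and the metric all follow from this representation, and a step between neighbors adds or removes one atom. We have not revisited Kriegel's algorithms and complexity bounds, nor his results on TBoxes, the bottom concept description, and fixed-point semantics.
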